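# Instance-wise limits of change localization using conformal $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent real-valued scores change their distribution from $R$ to $Q$ at an unknown time. We determine how small a confidence set for that time can be when it is computed from the conformal $p$-values of the scores. The answer holds for every pair $(R,Q)$, with no regularity condition, and is sharp up to one logarithmic factor in the sample size and one in the set size. It is governed by a count: the number of disjoint quantile intervals on which an explicit sum of one- and two-point coefficients reaches 1. The same count governs the divergence of the $p$-values from uniformity and the sample size needed to reject exchangeability. The lower bounds apply to all procedures based on these $p$-values. The matching procedures have distribution-free finite-sample validity and are tuned to the ROC curve of $(R,Q)$. The main tool is an inequality by which the terms of degree one and two in Hoeffding's rank likelihood, taken over all intervals, control the terms of every degree. As an application, we find the worst-case detection exponent of optimally tuned conformal tests for changes of Hölder smoothness $s\in(1/4,1]$. It is parametric only at $s=1$, and for $s\le 5/12$ it equals the minimax exponent for an unknown alternative.

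## 1 Introduction

In offline changepoint localization one observes $X_1,\dots,X_n$. The first $\tau$ observations are drawn from $R$, the others from $Q$, and the task is to report a set that contains $\tau$ with a prescribed probability. Dandapanthula and Ramdas (2025) built distribution-free sets of this kind from conformal $p$-values, through their MCP algorithm. Bhattacharyya and Ramdas (2025) asked how large those sets are. They also identified the main obstacle: after the change, the $p$-values are dependent and their joint law is hard to analyze.

Behind the question about one algorithm lies a question about the $p$-values themselves. For a given score and a given pair $(R,Q)$, how many observations are needed before the $p$-values reveal the change, and how precisely can they then locate it?

For tests on the raw data, the required sample size is described by one number, the Hellinger distance. Conformal $p$-values retain only ranks. Their likelihood is given by a formula of Hoeffding (1951), a polynomial with exponentially many coefficients whose size cannot be read off. We show that the coefficients of degree one and two suffice, provided they are computed on every interval of quantiles. This answers both questions up to logarithmic factors.

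**Notation.** We write $[n]=\{1,\dots,n\}$ and $n_\tau=\min(\tau,n-\tau)$. The letters $C,c$ denote positive universal constants that may change between occurrences. Norms and inner products of functions are in $L^2$ unless indicated. The partial sums of independent standard exponential variables are $\Gamma_1<\Gamma_2<\cdots$, and $\gamma_i$ is the density of $\Gamma_i$.

### 1.1 Change localization from conformal $p$-values

The observations are real. For other data, $X_i$ stands for the value of a fixed score function. The conformal $p$-values are
$$p_i=\frac1i\Big(\sum_{j\le i}\mathbf 1(X_j<X_i)+\theta_i\sum_{j\le i}\mathbf 1(X_j=X_i)\Big),\qquad i\in[n],$$
with independent uniform $\theta_i$. For exchangeable data their law is the uniform law $\mathbb U$ on $[0,1]^n$ (Vovk et al., 2003). A test or confidence set is called *conformal* if it is a possibly randomized function of $(p_1,\dots,p_n)$.

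**Assumption 1 (for coverage).** The law of $(X_1,\dots,X_n)$ is invariant under permutations of $\{1,\dots,\tau\}$ and under permutations of $\{\tau+1,\dots,n\}$.

**Assumption 2 (for size and power).** The observations are independent, with law $R$ up to time $\tau$ and law $Q$ afterwards.

The laws $R$ and $Q$ are arbitrary and may depend on $n$. Under Assumption 2, $\mathbb P_\tau$ denotes the law of the $p$-values.

Attach independent uniform variables $\xi_i$ to the observations and use them to break ties. Within each group of tied observations, the sequential ranks of the $\xi_i$ are independent and uniform. So, given the data, the integers $\lceil ip_i\rceil$ have the law of the sequential ranks of the tie-broken observations, and the fractional parts of $ip_i$ are independent noise. We therefore identify the $p$-values with the tie-broken ranks.

Let $H=(R+Q)/2$. Under Assumption 2 these ranks are almost surely those of
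$$H((-\infty,X_i))+\xi_iH(\{X_i\}).$$
This variable is uniform when $X_i\sim H$. It therefore has density $1-h$ under $R$ and $1+h$ under $Q$, for some $h:[0,1]\to[-1,1]$ with integral zero. We call $h$ the *contrast*. It carries the same information as the ROC curve of $(R,Q)$, and $\|h\|^2$ is comparable to the squared Hellinger distance.

### 1.2 Related Works

**Conformal changepoint localization.** After MCP, Hore and Ramdas (2026a,b) introduced permutation-based sets and intervals. They bound the size through the signal-to-noise ratio of a supplied score, and prove rate optimality for the likelihood-ratio score. Peng et al. (2026) use rank-based scores in that framework. We instead fix an arbitrary score and optimize over everything that can be done with its $p$-values.

**Conformal $p$-values under a change.** Bhattacharyya and Ramdas (2025, 2026) study their behavior for a fixed pair $(R,Q)$. The later paper obtains first-order optimal sequential detection delays. Hallberg Szabadváry (2026) studies changes that are invisible because they leave the law of the score unchanged. Our results quantify visibility at finite $n$ when that law does change.

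**Rank tests.** Hoeffding (1951) and Lehmann (1953) derived the law of the ranks under an alternative. Ranks are asymptotically efficient along a fixed local direction (Hájek and Šidák, 1967) and, in the Bahadur sense, at a fixed alternative (Hájek, 1974). These limits are not uniform in the pair. For localization rates in terms of the Kolmogorov and related distances, see Dümbgen (1991) and Madrid Padilla et al. (2019).

The closest finite-sample work is that of Diakonikolas et al. (2015), who analyze order-based tests in the worst case over an $\mathcal A_k$-distance class. Their positivity identity for the runs statistic is a relative of (A.3) below. Our goal of a formula for each instance is in the spirit of Valiant and Valiant (2017).

**Techniques.** Truncating a likelihood ratio at low degree is a standard heuristic (Kunisky et al., 2019). Second moments computed with two independent paths are familiar from trail detection (Arias-Castro et al., 2008). Our main inequality follows the principle of John and Nirenberg (1961) and Khas'minskii (1959): low moments that are bounded from every starting point give an exponential moment. Lemma A.5 adapts the forward and reverse martingale argument of Aden-Ali et al. (2023). Betting on paired observations follows Shekhar and Ramdas (2024).

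### 1.3 Our Contributions

- We prove that local one- and two-point coefficients control the whole rank likelihood, for every measurable contrast (Theorem 1).
- Under Assumption 2, we bound the divergence of the joint law of the $p$-values from uniformity, from both sides, by one count (Theorem 2).
- Under the same assumption, we determine the optimal size of a conformal confidence set and the sample size needed for a conformal test, for every pair and up to logarithmic factors (Theorems 3 and 4). The attaining procedures use knowledge of the contrast for efficiency, but not for validity.
- We evaluate the criterion in the worst case over changes of a given size and resolution, and find phase transitions (Theorem 5 and Corollary 6).

**Structure of the paper.** Section 2 treats the joint law of the $p$-values. Sections 3 and 4 treat localization and testing, and Section 5 evaluates the criterion. Appendix A contains the proofs.

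## 2 The joint law of conformal $p$-values under a distribution change

A *labelled sample* consists of independent pairs $(U_s,Y_s)$, where $Y_s$ is a fair sign and $U_s$ has conditional density $1+Y_sh$. Equivalently, $U_s$ is uniform and $\mathbb E[Y_s\mid U_s]=h(U_s)$. Its *word* is the list of labels in increasing order of $U_s$. For a sample of size $m$, the density of the word relative to fair signs is
$$L_m^h(y)=\mathbb E\prod_{i=1}^m\big(1+y_ih(U_{(i)})\big)=\sum_{S\subseteq[m]}\Big(\mathbb E\prod_{i\in S}h(U_{(i)})\Big)\prod_{i\in S}y_i .$$
This is Hoeffding's formula. We use a local version of its coefficients, in which a Poisson rate $\lambda$ plays the role of the sample size.

**Definition 1 (Visible intervals).** Let $\lambda\ge1$ and let $I\subseteq[0,1]$ be an interval. Let $u_1<u_2<\cdots$ be the points in $I$ of a Poisson process of rate $\lambda$, and read $h(u_i)$ as $0$ if there are fewer than $i$ points. For finite $S\subset\{1,2,\dots\}$ put
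$$c_S(I)=\mathbb E\prod_{i\in S}h(u_i),\qquad \kappa_\lambda(I)=\sum_{1\le|S|\le2}c_S(I)^2 .$$
The interval is *visible* if $\kappa_\lambda(I)\ge1$. It is *quiet* if $\kappa_\lambda(I')\le1$ for every interval $I'\subseteq I$. Let $N_\lambda$ be the largest number of visible intervals with disjoint interiors, and put
$$w_\lambda=\frac{\lambda}{N_\lambda+1}.$$

The terms of $\kappa_\lambda(I)$ are squares of single and double integrals of $h$ against Gamma densities. Our main tool says that they control all the other coefficients.

**Theorem 1 (Two-point inequality).** There is a universal $\delta\in(0,1/4]$ such that, for every contrast, every $\lambda\ge1$ and every quiet interval $I$,
$$\sum_{S}\delta^{|S|}c_S(I)^2\le2,$$
where the sum runs over all finite sets.

The proof writes the sum as the expectation of a product along two independent Poisson processes. The one-point coefficients define a bounded potential that removes the drift of this product. The two-point coefficients bound the quadratic variation of that potential. The remaining difficulty is that $h$ may oscillate between $-1$ and $1$ on scales far below $1/\lambda$, so that individual factors are not close to 1. An identity for adjacent pairs controls these oscillations.

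**Theorem 2.** Suppose Assumption 2 holds, and let $\lambda\ge1$.

(i) If $\lambda\ge Cn$, then for all $s,t,\tau\in[n-1]$,
$$\mathrm{KL}(\mathbb P_\tau\|\mathbb U)\le Cn\,\frac{\log(2+w_\lambda)}{w_\lambda},\qquad \mathrm{TV}(\mathbb P_s,\mathbb P_t)^2\le C|t-s|\,\frac{\log(2+w_\lambda)}{w_\lambda}.$$

(ii) If $n_\tau\ge C\lambda\log(n_\tau+1)$, then $\mathrm{KL}(\mathbb P_\tau\|\mathbb U)\ge c\,n_\tau N_\lambda/\lambda$.

The divergence $\mathrm{KL}(\mathbb P_\tau\|\mathbb U)$ is the largest expected log-wealth at time $n$ of any test martingale based on the $p$-values.

For the upper bound we cut $[0,1]$ into $N_\lambda+1$ quiet intervals and apply Theorem 1 to each. For the lower bound we show that each visible interval supplies a constant amount of evidence. Logarithmically many repetitions pay for not knowing which ranks that interval occupies.

## 3 An algorithm for changepoint localization: description and theoretical properties

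The algorithm takes a prior $\Pi$ on a countable set of contrasts, for example a point mass. Let $L_m=\sum_h\Pi\{h\}L_m^h$. Under the law with density $L_m$, let $\pi_m(y_1,\dots,y_{i-1})$ be the conditional mean of the $i$th letter given the earlier ones. We set it to $0$ when the conditioning event is null. For a sequence with values in $[-1,1]$, define
$$\mathsf M(z_1,\dots,z_k)=\max_{0\le j\le k/2}\ \prod_{i=1}^{j}\Big(1+\frac{z_{k+1-i}-z_i}{64}\Big).$$

**Algorithm 1.** *Input:* the $p$-values, a level $\alpha\in(0,1)$, a prior $\Pi$, and a positive integer $M\le n/8$. All comparisons use the ranks recovered from the $p$-values.

1. For $s\in[2M]$ draw a fair sign $Y_s$. The $s$th training point is the $s$th odd-indexed observation, counted from the start if $Y_s=-1$ and from the end if $Y_s=1$.
2. For $M<m\le2M$, define $\phi_m(x)$ as follows. Among the first $m-1$ training points take those below $x$, list their labels in increasing order of the points, and apply $\pi_m$.
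3. Put $\widehat\phi=M^{-1}\sum_{m=M+1}^{2M}\phi_m$, and $z_i=\widehat\phi(X_{2i})$ for $i\le n'=\lfloor n/2\rfloor$.
4. Return the set $\widehat{\mathcal C}$ of all $t\in[n-1]$ such that, with $t'=\lfloor t/2\rfloor$,
$$\mathsf M(z_1,\dots,z_{t'})<2/\alpha\quad\text{and}\quad \mathsf M(z_{t'+1},\dots,z_{n'})<2/\alpha .$$

**Theorem 3 (Optimal set size).**

(i) Under Assumption 1, $\widehat{\mathcal C}$ contains $\tau$ with probability at least $1-\alpha$, for every $\Pi$ and $M$.

(ii) Suppose Assumption 2 holds with contrast $h$, and let $\lambda\ge1$ satisfy $N_\lambda\ge1$. If $C\lambda\log(n/\alpha)\le M\le n_\tau/4$ and $\log(1/\Pi\{h\})\le cM/w_\lambda$, then
$$\mathbb E_\tau|\widehat{\mathcal C}|\le C\,w_\lambda\log(2/\alpha).$$

(iii) Let $\mathcal C$ be any conformal confidence set with $\mathbb P_t(t\in\mathcal C)\ge1-\alpha$ for all $t\in[n-1]$, for the given pair $(R,Q)$. If $\lambda\ge Cn$, then for every $\tau\in[n-1]$,
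$$\mathbb E_\tau|\mathcal C|\ge c(1-\alpha)^3\min\Big\{n,\ \frac{w_\lambda}{\log(2+w_\lambda)}\Big\}.$$

To compare the bounds, fix $\alpha$, let $\tau/n$ stay away from 0 and 1, and take any large $\lambda$ with $N_\lambda\ge1$. With order $\lambda\log\lambda$ observations, expected size $O(w_\lambda)$ is attainable. With $c\lambda$ observations, no conformal set has expected size of smaller order than $w_\lambda/\log(2+w_\lambda)$. This holds even for a set that is designed for the true pair and is valid for no other.

**Remark (Comparison with MCP).** Suppose $\tau\asymp n$. For a candidate $t>\tau$, only $t-\tau$ of the $p$-values in MCP's left Kolmogorov–Smirnov statistic are affected by the change. Replacing them by fresh uniform variables moves the scaled statistic by at most $(t-\tau)/\sqrt t$. Candidates with $t-\tau=o(\sqrt n)$ are therefore retained with probability at least $1-\alpha-o(1)$. In contrast, $w_\lambda$ is bounded for every fixed pair $R\ne Q$ (Section 5).

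The same observation shows that $n^{1/4}$ post-change $p$-values cannot keep the empirical distribution away from uniformity, contrary to a theorem stated by Bhattacharyya and Ramdas (2025). We do not use the theorems of that paper.

## 4 Distribution-free tests for exchangeability

Let $\lambda^*=\inf\{\lambda\ge1:N_\lambda\ge1\}$, the first rate at which some interval is visible. It is finite whenever $R\ne Q$ (Section 5).

**Theorem 4 (Sample size for detection).** Suppose Assumption 2 holds with $R\ne Q$.

(i) If $n\le c\lambda^*$, every conformal test of level $\alpha$ has power at most
$$\alpha+C\sqrt{n\log(2+\lambda^*)/\lambda^*}.$$

(ii) If $n_\tau\ge C\lambda^*\log(2\lambda^*/\alpha)$, there is a conformal test with power at least $1-\alpha$ that has level $\alpha$ under every exchangeable law. It depends on $h$ but not on $\tau$.

Thus $\lambda^*$ plays for conformal $p$-values the role that the inverse squared Hellinger distance plays for raw data. For continuous distributions, the theorem also gives the sample complexity of the most powerful two-sample rank test with equal sample sizes, up to logarithmic factors.

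## 5 How much is lost by using conformal $p$-values?

Extend $h$ by zero, and let $\bar h_k(u)=k\int_u^{u+1/k}h$. The norm $\|\bar h_k\|$ measures the part of the change that survives when the scores are viewed at a resolution of $k$ quantile bins.

**Theorem 5.** Let $k\ge4$ be an integer, $\lambda\ge k$ and $0<\varepsilon\le1/2$. Put $\ell=\lambda/k$ and
$$W=\max\Big\{\frac1{\varepsilon^{2}},\ \min\Big(\frac1{\varepsilon^{8}\ell^{6}},\ \frac1{\varepsilon^{4}\ell}\Big)\Big\}.$$

(i) Every contrast with $\|\bar h_k\|\ge\varepsilon$ has $w_\lambda\le CW$.

(ii) There is a contrast with $\|\bar h_k\|\ge\varepsilon$, $|h|\le2\varepsilon$ and Lipschitz constant at most $\pi k\varepsilon$, for which $w_\lambda\ge c\min\{\lambda,\,W/\log^6\lambda\}$.

There are three regimes:

- For $\ell\ge1/\varepsilon$, $W$ equals the parametric size $\varepsilon^{-2}$.
- For $\varepsilon^{-4/5}\le\ell\le1/\varepsilon$, $W$ falls as the sixth power of the sample size.
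- For smaller $\ell$, $W$ is inversely proportional to the sample size.

For a fixed pair $R\ne Q$, choose $k$ with $\|\bar h_k\|\ge\|h\|/2$. Then Theorem 5(i) and Lemma A.1(i) give $w_\lambda\asymp\|h\|^{-2}$ for all large $\lambda$. For pairs that vary with $n$, the loss can be polynomial.

**Corollary 6.** Fix $s\in(1/4,1]$, $\beta>0$ and $\alpha\in(0,1)$, and suppose Assumption 2 holds with $\tau/n$ converging to a point of $(0,1)$. Let $\mathcal F_n$ consist of the pairs whose contrast satisfies $|h(u)-h(v)|\le|u-v|^s$ on $[0,1]$ and $\|h\|\ge n^{-\beta}$. Put
$$\beta(s)=\begin{cases}\dfrac{7s}{8s+6},&5/12\le s\le1,\\[2mm] \dfrac{2s}{4s+1},&1/4<s\le5/12.\end{cases}$$

(i) If $\beta<\beta(s)$, then uniformly over $\mathcal F_n$, conformal procedures tuned to the pair have vanishing testing errors and expected set size $o(n)$.

(ii) If $\beta>\beta(s)$, then along some sequence of pairs in $\mathcal F_n$ we have $\mathrm{KL}(\mathbb P_\tau\|\mathbb U)\to0$, and every valid conformal confidence set has expected size of order $n$.

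A tuned test on the raw data reaches the exponent $1/2$ for every $s$. Conformal $p$-values reach it only at $s=1$. The exponent $2s/(4s+1)$ is the classical minimax exponent for an *unknown* alternative (Ingster, 1987). So for $1/4<s\le5/12$, a conformal test that knows the alternative does no better in the worst case, in exponent, than a raw-data test that does not.

## 6 Conclusion

For a fixed score and independent observations with one change, the information in conformal $p$-values is determined, up to logarithmic factors, by local one- and two-point coefficients. This gives nearly matching bounds for evidence, detection and localization for every pair of distributions. We have not optimized constants or studied the cost of computing $\pi_m$. Closing the logarithmic gaps and treating several changepoints remain open.

## Appendix A. Auxiliary Lemmas and Proof of Results

We write $c_i$ and $c_{ij}$ for $c_{\{i\}}$ and $c_{\{i,j\}}$.

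**Lemma A.1.**

(i) $N_\lambda\le2\lambda\|h\|^2$. In particular, $w_\lambda\ge1/3$.

(ii) For intervals $I\subseteq I'$, we have $|\kappa_\lambda(I)^{1/2}-\kappa_\lambda(I')^{1/2}|\le C\lambda^3|I'\setminus I|$.

(iii) The interval $[0,1]$ can be cut into $N_\lambda+1$ quiet intervals, the last possibly degenerate. Each of the first $N_\lambda$ contains an interval with $\kappa_\lambda=1$.

*Proof.* (i) Let $x=\lambda\int_Ih^2$. Summing $c_S^2\le\mathbb E\prod_{i\in S}h(u_i)^2$ gives $\kappa_\lambda(I)\le x+x^2/2$. A visible interval therefore has $x\ge1/2$.

(ii) Use the same Poisson process for both intervals, and let $\nu$ be its number of points in $I'$. The products defining $c_S$ differ only if a point falls in $I'\setminus I$, and then for at most $\nu^2$ sets $S$ of size one or two. The $\ell^1$ distance between the coefficient vectors is thus at most $2\lambda|I'\setminus I|\,\mathbb E(\nu+1)^2$.

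(iii) Put $y_0=0$, and let $y_j$ be the smallest $y$ such that $[y_{j-1},y]$ contains a visible interval. By (ii), the maximum of $\kappa_\lambda$ over subintervals of $[y_{j-1},y_j]$ is exactly 1. By induction, the $j$th member of any ordered disjoint family of visible intervals ends no earlier than $y_j$. The construction therefore makes exactly $N_\lambda$ steps. ∎

**Proof of Theorem 1.** Rescale so that the Poisson rate is 1. Let $g$ be the rescaled function $h\mathbf 1_I$, extended by zero. For $x\in\mathbb R$ put $c_S(x)=\mathbb E\prod_{i\in S}g(x+\Gamma_i)$. Then
$$\sum_{1\le|S|\le2}c_S(x)^2\le1\qquad\text{for all }x\in\mathbb R.\tag{A.1}$$
For $x\in I$ this is the hypothesis. To the right of $I$ the sum vanishes. To the left of $I$, condition on the number of points that precede $I$. The coefficient vector is then an average of shifted copies of $(c_S(I))$, so its norm is no larger.

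*Step 1: adjacent pairs.* Let $K\phi(x)=\mathbb E\phi(x+\Gamma_1)$ and $\Delta_x=\int_x^{x+\Gamma_1}g$. For bounded $\phi$,
$$K(g\,K\phi)(x)=\iint_{x<u<v}e^{-(v-x)}g(u)\phi(v)\,du\,dv=\mathbb E[\Delta_x\,\phi(x+\Gamma_1)].\tag{A.2}$$
Taking $\phi=1$ gives $Kg(x)=\mathbb E\Delta_x$. Put $a_l=c_{l+1,l+2}$ for $l\ge0$, so that $a_l=K^la_0$. The double integral with $\phi=g$ gives
$$a_0(x)=\tfrac12\mathbb E\Delta_x^2\ \ge\ \tfrac12\,(Kg(x))^2.\tag{A.3}$$
Hence $a_l\ge0$, and $\sum_la_l(x)^2\le1$ by (A.1).

Let $A_b=\sum_{l<b}a_l$. Suppose $S$ is nonempty, with $j=\max S\le b-3$, and put $\mu_S=\mathbb E[\prod_{i\in S}g(x+\Gamma_i)\mid\Gamma_b]$. We claim that
$$|c_S(x)|\le A_b(x)\ \text{ if }|S|\ge2,\qquad\qquad \mathbb E\mu_S^2\le4A_b(x).\tag{A.4}$$

For the first bound, let $i$ be the second largest element of $S$. Since $|g|\le1$,
$$|c_S|\le K^{i-1}\big|K(g\,K^{j-i}g)\big|.$$
If $j=i+1$, the right side is $a_{i-1}$. Otherwise apply (A.2) with $\phi=K^{j-i-1}g$. Jensen's inequality and (A.3) give $\phi^2\le2a_{j-i-2}$, so
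$$|K(gK\phi)|\le\tfrac12\mathbb E\Delta_x^2+\tfrac12K(\phi^2)\le a_0+a_{j-i-1}.$$
Thus $|c_S|\le a_{i-1}+a_{j-2}\le A_b$.

For the second bound, let $G(s)=\int_x^{x+s}g$. Given $\Gamma_4=t$, the variable $\Gamma_1$ has density $3(t-s)^2/t^3$. Integration by parts and the Cauchy–Schwarz inequality give
$$\big(\mathbb E[g(x+\Gamma_1)\mid\Gamma_4=t]\big)^2=\Big(\frac6{t^3}\int_0^t(t-s)G(s)\,ds\Big)^2\le\frac{12}{t^3}\int_0^tG^2 .$$
Integrating against $\gamma_4(t)=t^3e^{-t}/6$ yields $2\int_0^\infty G(s)^2e^{-s}ds=4a_0(x)$. The second moment of $\mu_S$ can only increase if we condition also on $\Gamma_1,\dots,\Gamma_{j-1}$ and $\Gamma_{j+3}$. Applying the last bound at the point $x+\Gamma_{j-1}$ gives $\mathbb E\mu_S^2\le4a_{j-1}(x)$.

*Step 2: a potential for two independent walks.* Let $Z_i=(x+\Gamma_i,\,y+\Gamma_i')$, where $\Gamma'$ is an independent copy of $\Gamma$ and $Z_0=z=(x,y)$. Let $P=K\otimes K$ be the transition operator of this walk, and put $f=g\otimes g$. For $q\ge0$ define
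$$\|q\|_*=\sup_z\sum_{i\ge0}P^iq(z).$$
Then $\|Pq\|_*\le\|q\|_*$. By Cauchy–Schwarz, $\|a_l\otimes a_{l'}\|_*\le1$, and so $\|A_b\otimes A_b\|_*\le b^2$.

Let $V=\sum_{i\ge1}P^if$, so that $V(x,y)=\sum_ic_i(x)c_i(y)$ and $V=Pf+PV$. By (A.1),
$$|V|\le1,\qquad \sum_{i\ge1}P^i(fV)(x,y)=\sum_{i<j}c_{ij}(x)c_{ij}(y)\le1 .$$
These series converge absolutely because $g$ has bounded support. Put $D(z)=\mathbb E_z(V(Z_1)-V(z))^2$. We claim that
$$\|D\|_*\le16.\tag{A.5}$$

Expanding the square gives $D=P(V^2)-V^2+2V\,Pf$. Applying (A.2) in each coordinate gives
$$Pf=\mathbb E[\Delta_x\Delta_y'],\qquad P(fV)=P(f\,Pf)+P(f\,PV)=a_0\otimes a_0+\mathbb E[\Delta_x\Delta'_yV(Z_1)].$$
By (A.3), $\mathbb E(\Delta_x\Delta_y')^2=4\,a_0\otimes a_0$. Using $|uv|\le u^2+v^2/4$, we obtain
$$V\,Pf=P(fV)-a_0\otimes a_0-\mathbb E\big[\Delta_x\Delta'_y(V(Z_1)-V(z))\big]\le P(fV)+3\,a_0\otimes a_0+D/4 .$$
Therefore
$$D/2\le P(V^2)-V^2+2P(fV)+6\,a_0\otimes a_0.$$
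Apply $P^i$ and sum over $i\ge0$. The first two terms telescope, and $P^i(V^2)\to0$ because $V$ vanishes once either coordinate has passed $I$. This proves (A.5).

*Step 3: blocks.* Mark each index $i\ge1$ independently with probability $\delta$. For the walk started at $(x,x)$,
$$\sum_S\delta^{|S|}c_S(x)^2=\mathbb E\prod_{i\text{ marked}}(1+f(Z_i)).$$
The expansion is justified because the number of factors different from 1 is bounded by a Poisson variable.

Cut the indices into consecutive blocks, ending each block as soon as it contains three consecutive unmarked indices. A block has $r$ marks with probability at most $(3\delta)^r$, and its length is then $b\le3r+3$. Let $\widetilde Z_k$ be the position of the walk at the end of block $k$.

Given the marks and all the $\widetilde Z_k$, the blocks are independent. The conditional mean of the product over block $k$ is $1+\zeta_k\ge0$. Here $\zeta_k$ is the sum of $\mu_S\mu'_S$ over the nonempty sets $S$ of marks in the block, indexed from the start of the block, and $\mu'_S$ refers to the second walk. Put
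$$v_k=V(\widetilde Z_k)-V(\widetilde Z_{k-1}),\qquad F_k=(1+\zeta_k)e^{\delta v_k}.$$
The $v_k$ sum to $-V(x,x)$, so
$$\sum_S\delta^{|S|}c_S(x)^2\le e^\delta\,\mathbb E\prod_kF_k.\tag{A.6}$$

Consider one block started at $z$, and drop the index $k$. Since $|\delta v|\le1/2$,
$$F^2\le1+2\zeta+2\delta v+8\zeta^2+8\delta^2v^2 .$$
Let $\zeta^{(1)}$ be the part of $\zeta$ that comes from singletons. The event $\{b\ge i\}$ depends only on the marks before $i$, so
$$\mathbb E_z\zeta^{(1)}=\delta\sum_{i\ge1}\mathbb P(b\ge i)\,P^if(z)=-\delta\,\mathbb E_zv .$$
The first-order terms cancel. Hence $\mathbb E_zF^2\le1+q(z)$, where
$$q(z)=2\big|\mathbb E_z(\zeta-\zeta^{(1)})\big|+8\,\mathbb E_z\zeta^2+8\delta^2\,\mathbb E_zv^2 .$$

If the block has no marks, then $\zeta=0$. Conditionally on a pattern of $r$ marks and length $b$, (A.4) and Cauchy–Schwarz give
$$\big|\mathbb E_z(\zeta-\zeta^{(1)})\big|\le2^rA_b\otimes A_b,\qquad \mathbb E_z\zeta^2\le16\cdot4^rA_b\otimes A_b,\qquad \mathbb E_zv^2\le b\sum_{i<b}P^iD .$$
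With (A.5), these bounds give
$$\|q\|_*\le C\sum_{r\ge1}(12\delta)^r(r+1)^2+C\delta^2\le\tfrac12$$
for a sufficiently small universal $\delta$.

*Step 4: conclusion.* Expanding the product and using the Markov property gives
$$\mathbb E\prod_{i\ge0}(1+q(Z_i))\le\sum_{d\ge0}\|q\|_*^d\le2.$$
The process $\prod_{k\le m}F_k^2/(1+q(\widetilde Z_{k-1}))$ is a supermartingale. By Cauchy–Schwarz, $\mathbb E\prod_{k\le m}F_k\le\sqrt2$ for every $m$. Fatou's lemma and (A.6) now bound the sum by $e^\delta\sqrt2\le2$. ∎

The *padded word* of an interval at a given rate is the word of the labelled Poisson points in it, followed by infinitely many independent fair signs. At rate $\lambda$, its density relative to fair signs is $\sum_Sc_S(I)\prod_{i\in S}y_i$.

**Lemma A.2.** Let $I$ be quiet at rate $\lambda$.

(i) Its padded word at rate $\delta\lambda$ has KL divergence at most $\log2$ from fair signs.

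(ii) If $\kappa_\lambda(I)=1$, its padded word at rate $\lambda$ has total variation distance at least $c_0=\delta^2/18$ from fair signs.

*Proof.* (i) Keeping each letter independently with probability $\delta$ produces the padded word at rate $\delta\lambda$. If the kept positions are also revealed, the likelihood ratio has second moment $\sum_S\delta^{|S|}c_S^2\le2$. The KL divergence is at most the logarithm of this second moment.

(ii) Replace each letter by a fresh fair sign with probability $1-\sqrt\delta$. This cannot increase total variation. The new density $L$ has coefficients $\delta^{|S|/2}c_S$, so $\|L-1\|_2\le1$. Its part $B$ of degrees one and two has $\|B\|_2\ge\delta$.

Bonami's inequality gives $\|B\|_4\le3\|B\|_2$ for polynomials of degree two in fair signs (O'Donnell, 2014, Chapter 9). By Hölder's inequality,
$$\|B\|_2^2=\langle L-1,B\rangle\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|B\|_4\le3\|L-1\|_1^{1/2}\|B\|_2.$$
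Hence $\|L-1\|_1\ge\delta^2/9$. ∎

For the ranks and labels of a labelled sample of size $m$, the *null* is the law under which the labels are independent of the ranks. The likelihood ratio against the null is $L_m^h$, evaluated at the word. Let $\mathcal I(m)$ be the corresponding KL divergence.

**Lemma A.3.** If $m\le\delta\lambda/2$, then $\mathcal I(m)\le Cm\log(2+w_\lambda)/w_\lambda$.

*Proof.* Take a labelled Poisson process of rate $\delta\lambda$. Its word is the concatenation of the independent words of the $N_\lambda+1$ quiet intervals from Lemma A.1.

Let $\nu$ be the number of points in one of these intervals. The divergence of its word equals the divergence of its padded word plus the mutual information between the padded word and $\nu$. The first term is at most $\log2$. The second is at most the entropy of $\nu$, which is at most $1+\log(1+\mathbb E\nu)$. By concavity of the logarithm, the total divergence is at most $C(N_\lambda+1)\log(2+w_\lambda)$.

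A labelled sample of size $j$ contains $\lfloor j/m\rfloor$ independent samples of size $m$. The total divergence is therefore at least $(\delta\lambda/m-1)\mathcal I(m)\ge\delta\lambda\,\mathcal I(m)/(2m)$. ∎

**Lemma A.4.** There is a universal $c_1>0$ with the following property. Suppose $N=N_\lambda\ge1$ and $m\ge C\lambda\log(m+1)$. Then some randomized test based on the ranks and labels of $m$ labelled points has type I error at most $e^{-2c_1mN/\lambda}$ and type II error at most $2e^{-c_1m/\lambda}$. Moreover, $\log L_m^h\ge c_1mN/\lambda$ with probability at least $1-3e^{-c_1m/\lambda}$.

*Proof.* Lemmas A.1 and A.2 give intervals $I_1,\dots,I_N$ with disjoint interiors, and tests $\psi_j\in\{0,1\}$ of their padded words, such that $\mathbb E\psi_j-\mathbb E_0\psi_j\ge c_0$. Here $\mathbb E_0$ refers to fair signs.

Let $r=\lfloor m/(3\lambda)\rfloor$. Split off $r$ groups of points with independent Poisson$(\lambda)$ sizes. If there are not enough points, accept; this has probability at most $e^{-r\lambda}$.

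Consider each choice of $N$ disjoint, possibly empty, runs of consecutive ranks. There are at most $(m+1)^{2N}$ choices. For each run $j$ and group $l$, pad the word of group $l$ in run $j$ with its own independent signs, and evaluate $\psi_j-\mathbb E_0\psi_j$. Reject if, for some choice, these $rN$ terms sum to at least $c_0rN/2$.

Under the null, the terms for each fixed choice are independent and centered. By Hoeffding's inequality, the type I error is at most
$$(m+1)^{2N}e^{-c_0^2rN/2}\le e^{-c_0^2rN/4}.$$
Under the alternative, one choice consists of the ranks of the points in $I_1,\dots,I_N$. If the groups are drawn from an unlimited sample, the terms for this choice are independent with means at least $c_0$. The type II error is therefore at most $e^{-c_0^2rN/2}+e^{-r\lambda}$. Both claims follow with $c_1=c_0^2/48$.

Finally, $\mathbb P(\log L_m^h<x)$ is at most the type II error plus $e^x$ times the type I error. Take $x=c_1mN/\lambda$. ∎

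**Proof of Theorem 2.** (i) Among $8j$ fair signs, both signs occur at least $j$ times with probability at least $3/4$, by Hoeffding's inequality. Given such labels for $8n$ points, select $\tau$ points labelled $-1$ followed by $n-\tau$ points labelled $+1$. Their ranks have law $\mathbb P_\tau$, and under the null they are uniform. Thus $\mathrm{KL}(\mathbb P_\tau\|\mathbb U)\le2\,\mathcal I(8n)$, and Lemma A.3 applies.

For the second bound, let $d=t-s>0$ and take $16n$ labelled points. Let $\iota_i$ be $\log2$ minus the conditional entropy of $Y_i$ given all $16n$ ranks and $Y_1,\dots,Y_{i-1}$. These numbers are nonnegative and sum to $\mathcal I(16n)$. They are nondecreasing, by exchangeability and because conditioning reduces entropy.

Compare two laws for all the ranks and the first $8n+8d$ labels. One is the true law. In the other, the last $8d$ of these labels are replaced by fresh fair signs. The divergence of the first from the second is
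$$\sum_{i=8n+1}^{8n+8d}\iota_i\le\frac dn\,\mathcal I(16n).$$

Condition on the event that both signs occur at least $n$ times among the first $8n$ labels and at least $d$ times among the next $8d$. This event has the same probability, at least $1/2$, under both laws. Fix a sign $y$, and list the following points, taking the earliest available ones:

- $s$ points labelled $-1$ from the first group;
- $d$ points labelled $y$ from the second group;
- $n-t$ points labelled $+1$ from the first group.

Under the true law, their ranks have law $\mathbb P_t$ if $y=-1$ and $\mathbb P_s$ if $y=1$. Under the modified law, their distribution does not depend on $y$. The triangle inequality and Pinsker's inequality give $\mathrm{TV}(\mathbb P_s,\mathbb P_t)^2\le8(d/n)\,\mathcal I(16n)$. Apply Lemma A.3 again.

(ii) Assume $N_\lambda\ge1$, and put $m=n_\tau$. For $i\in[m]$ draw a fair sign $Y_i$, and select $X_i$ if $Y_i=-1$ and $X_{n+1-i}$ otherwise. Under $\mathbb P_\tau$ this produces the ranks and labels of a labelled sample. Under $\mathbb U$ it produces the null. The test of Lemma A.4 has power at least $1/2$, so data processing gives
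$$\mathrm{KL}(\mathbb P_\tau\|\mathbb U)\ge c_1mN_\lambda/\lambda-\log2\ge c\,mN_\lambda/\lambda.\qquad ∎$$

**Lemma A.5.** Let $J(\phi)=\langle\phi,h\rangle-\|\phi\|^2/16$, with $\phi$ viewed on the quantile scale. Suppose the training points of Algorithm 1 form a labelled sample. Then, with probability at least $1-2/n$,
$$J(\widehat\phi)\ge\frac1M\sum_{m=M+1}^{2M}\frac{\log L_m}{m}-\frac{64\log n}{M},$$
where $L_m$ is evaluated at the word of the first $m$ training points.

*Proof.* Put $\chi_m=Y_m\phi_m(U_m)-\phi_m(U_m)^2/8$, so that $\chi_m^2\le2\phi_m(U_m)^2$. We use the bound $e^t\le1+t+t^2$ for $|t|\le1$ twice.

First condition on the first $m-1$ pairs. This gives
$$\mathbb E[e^{\chi_m/32}\mid\text{first }m-1\text{ pairs}]\le e^{J(\phi_m)/32}.$$
By Markov's inequality, $\sum_m\chi_m\le\sum_mJ(\phi_m)+32\log n$ with probability at least $1-1/n$.

Next let $\mathcal G_m$ be generated by the unordered set of the first $m$ pairs and by all later pairs. Given $\mathcal G_m$, the point $U_m$ has a uniform rank $i$ among the first $m$ points. If $y$ is their word, then $Y_m=y_i$ and $\phi_m(U_m)=\pi_m(y_1,\dots,y_{i-1})$. We have
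$$L_m(y)=\prod_i\big(1+y_i\pi_m(y_1,\dots,y_{i-1})\big),$$
and $\log(1+t)\le t-t^2/4$ on $[-1,1]$. Hence
$$\mathbb E\big[Y_m\phi_m(U_m)-\phi_m(U_m)^2/4\mid\mathcal G_m\big]\ge(\log L_m)/m,$$
and so $\mathbb E[e^{-\chi_m/32}\mid\mathcal G_m]\le\exp(-\log L_m/(32m))$.

The $\sigma$-fields $\mathcal G_m$ decrease, and all terms with index above $m$ are $\mathcal G_m$-measurable. Iterating the last bound and applying Markov's inequality gives $\sum_m\chi_m\ge\sum_m(\log L_m)/m-32\log n$ with probability at least $1-1/n$. Combine the two estimates and use the concavity of $J$. ∎

**Proof of Theorem 3.** (i) Take $t=\tau$, and condition on the odd-indexed observations and the training signs. Each of the two sequences passed to $\mathsf M$ is exchangeable. Given the unordered pairs $\{z_i,z_{k+1-i}\}$, the differences are therefore independent and symmetric. The products form a nonnegative martingale with mean 1. By Ville's inequality, each of the two maxima reaches $2/\alpha$ with probability at most $\alpha/2$.

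(ii) Since $4M\le n_\tau$, the training points form a labelled sample. We have $L_m\ge\Pi\{h\}L_m^h$ and $N_\lambda/\lambda\ge1/(2w_\lambda)$. By Lemma A.4 and a union bound, with probability at least $1-1/n$,
$$\log L_m\ge c_1m/(4w_\lambda)\qquad\text{for all }M<m\le2M.$$
Since $M\ge Cw_\lambda\log n$, Lemma A.5 then gives $J(\widehat\phi)\ge c/w_\lambda$ with probability at least $1-3/n$. The complementary event contributes at most 3 to the expected size.

Condition on training data for which this bound holds. Let $d=\widehat\phi(X')-\widehat\phi(X)$ for independent $X'\sim Q$ and $X\sim R$. Then $\mathbb Ed=2\langle\widehat\phi,h\rangle$ and $\mathbb Ed^2\le4\|\widehat\phi\|^2$. Since $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$,
$$\mathbb E(1+d/64)^{-1}\le1-J(\widehat\phi)/32\le e^{-c/w_\lambda}.$$

Let $\tau'=\lfloor\tau/2\rfloor$. For a candidate with $t'\ne\tau'$, one of the two sequences contains the change. Its first $\min(|t'-\tau'|,M)$ differences are independent copies of $d$. By Markov's inequality, $t$ is retained with probability at most
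$$\min\Big\{1,\ \frac2\alpha\exp\Big(-\frac{c\min(|t'-\tau'|,M)}{w_\lambda}\Big)\Big\}.$$
Sum over $t$, using $M\ge Cw_\lambda\log(n/\alpha)$ and $w_\lambda\ge1/3$.

(iii) By Theorem 2(i), every $t\in[n-1]$ within distance $c(1-\alpha)^2w_\lambda/\log(2+w_\lambda)$ of $\tau$ satisfies
$$\mathbb P_\tau(t\in\mathcal C)\ge1-\alpha-\mathrm{TV}(\mathbb P_t,\mathbb P_\tau)\ge(1-\alpha)/2.$$
Sum over these $t$, including $t=\tau$. ∎

**Proof of Theorem 4.** (i) Take $\lambda=\lambda^*/2$, so that $N_\lambda=0$ and $w_\lambda=\lambda$. Apply Theorem 2(i) and Pinsker's inequality.

(ii) Choose $\lambda\in[\lambda^*,2\lambda^*]$ with $N_\lambda\ge1$, and put $m=\lceil C'\lambda\log(2\lambda/\alpha)\rceil$. If $C'$ is large enough, Lemma A.4 applies and both of its errors are at most $\alpha$. Apply its test to $m$ labelled points selected as in the proof of Theorem 2(ii). ∎

**Lemma A.6.** At Poisson rate 1, let $[0,T]$ be quiet, and let $g$ be the rescaled contrast restricted to it. For $\ell\ge1$ put $\bar g(x)=\ell^{-1}\int_x^{x+\ell}g$. Then
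$$\Big(\int g\Big)^2\le CT,\qquad \|\bar g\|^2\le C\,\Phi(T),\quad\text{where }\Phi(T)=1+\min\big\{(T/\ell)^{1/2},\,(T/\ell^2)^{3/4}\big\}.$$

*Proof.* We keep the notation from the proof of Theorem 1. Both $|c_i(0)|$ and $|c_{ij}(0)|$ are at most $\mathbb P(\Gamma_i\le T)\le e^{2T-i}$, and these bounds sum to at most 1 over $i>3T+1$. Since $\sum_i\gamma_i=1$ on $(0,\infty)$, (A.1) gives
$$\Big|\int g\Big|=\Big|\sum_ic_i(0)\Big|\le\sqrt{3T+1}+1.$$
Together with $|\int g|\le T$, this proves the first claim.

For the second claim, define
$$\mathcal E_\ell=\frac1{2\pi}\int\frac{|\hat g(\omega)|^2}{1+\ell^2\omega^2}\,d\omega=\iint_{u<v}g(u)g(v)\,\ell^{-1}e^{-(v-u)/\ell}\,du\,dv .$$
By Plancherel's theorem, $\|\bar g\|^2\le5\mathcal E_\ell$. Let $\rho$ be geometric on $\{1,2,\dots\}$ with mean $\ell$, so that $\Gamma_\rho$ is exponential with mean $\ell$. Then Cauchy–Schwarz and the tail bound above give
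$$\mathcal E_\ell=\sum_{i,d\ge1}\mathbb P(\rho=d)\,c_{i,i+d}(0)\le\sqrt{(3T+1)/\ell}+1.\tag{A.7}$$

It remains to prove the bound with exponent $3/4$. We use only (A.1) and the support of $g$, so we may enlarge $T$ and assume $T\ge\max(\ell^2,100)$. Set $c_i=0$ for $i\le0$, and define
$$B_\ell(x)=\tfrac12\mathbb E\sum_{i\in\mathbb Z}\big(c_i(x)-c_{i+\rho}(x)\big)^2=V(x,x)-\mathbb EV(x,x+\Gamma_\rho).$$
For $i\ge1$, the Fourier transform of $c_i=K^ig$ is $\hat g\,\varphi^i$, where $\varphi$ is the characteristic function of $\Gamma_1$. We have $\sum_{i\ge1}|\varphi|^{2i}=\omega^{-2}$ and $\mathbb E\operatorname{Re}\varphi^\rho=(1+\ell^2\omega^2)^{-1}$. The theorems of Tonelli and Plancherel therefore give
$$\int_{\mathbb R}B_\ell=\ell^2\mathcal E_\ell.\tag{A.8}$$

The function $B_\ell$ vanishes for $x>T$. For $x=-s<0$, the sequence $(c_i(x))_i$ is the convolution of $(c_i(0))_i$ with the Poisson$(s)$ law. If $\widehat c$ is the Fourier series of $(c_i(0))_i$, then
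$$B_\ell(-s)=\frac1{2\pi}\int_{-\pi}^{\pi}|\widehat c(\vartheta)|^2e^{-2s(1-\cos\vartheta)}\,\mathbb E(1-\cos\rho\vartheta)\,d\vartheta .$$
Since $1-\cos\rho\vartheta\le\rho^2(1-\cos\vartheta)$, we get $\int_{-\infty}^0B_\ell\le\mathbb E\rho^2/2\le\ell^2$.

For the range $0\le x\le T$, put $\Lambda(x,y)=V(x,y)-\mathbb EV(x,y+\Gamma_1)$. Telescoping in the second coordinate gives
$$B_\ell(x)=B_1(x)+(1-1/\ell)\int_0^\infty e^{-t/\ell}\Lambda(x,x+t)\,dt .$$
By (A.7) and (A.8), $\int B_1\le C\sqrt T$. We claim that, for every $t_0$,
$$\int_0^T\!\!\int_{t_0}^{t_0+\sqrt T}\Lambda(x,x+t)^2\,dt\,dx\le C\sqrt T.\tag{A.9}$$

To see this, note that $D(z)\ge\operatorname{Var}_zV(Z_1)$. This variance is at least half the mean squared change in $V(Z_1)$ when the second coordinate is resampled. The minimum of two independent standard exponentials is exponential with mean $1/2$, and their absolute difference is an independent standard exponential. Jensen's inequality over that difference gives
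$$D(z)\ge\tfrac12\mathbb E\Lambda\big(z+(\Gamma_1,\Gamma_1'/2)\big)^2\ge c\int_{[0,1]^2}\Lambda(z+u)^2du .$$

Now start the walk at $(-T,-T+t_0)$. Its occupation density at displacement $(u,v)$ is $\sum_i\gamma_i(u)\gamma_i(v)$. This is the probability that independent Poisson variables with means $u$ and $v$ are equal. By Stirling's formula, it is at least $c/\sqrt T$ when $T-1\le u\le2T$ and $|v-u|\le\sqrt T+1$. Hence (A.5) bounds the integral of $D$ over the corresponding region by $C\sqrt T$, and (A.9) follows.

Apply Cauchy–Schwarz, and sum (A.9) over $t_0=0,\sqrt T,2\sqrt T,\dots$, using $\sqrt T\ge\ell$. This gives
$$\int_0^T\!\!\int_0^\infty e^{-t/\ell}|\Lambda(x,x+t)|\,dt\,dx\le C(T\ell)^{1/2}T^{1/4}.$$
By (A.8), $\ell^2\mathcal E_\ell\le\ell^2+C\ell^{1/2}T^{3/4}$, as required. ∎

**Proof of Theorem 5.** Rescale $[0,1]$ to $[0,\lambda]$, and let $g$ be the rescaled contrast.

(i) Let $I_j$ be the $N_\lambda+1$ quiet intervals from Lemma A.1, with lengths $T_j$. The quantity $\lambda\|\bar h_k\|^2$ is the expectation of $\sum_b(\int_bg)^2/\ell$, where $b$ runs over the cells of a uniformly shifted grid of spacing $\ell$. By Cauchy–Schwarz,
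$$\frac{(\int_bg)^2}{\ell}\le\sum_j\frac{(\int_{b\cap I_j}g)^2}{|b\cap I_j|},$$
where intersections of length zero are omitted.

Each $I_j$ overlaps at most two cells that it does not contain. These terms are at most $C$, by the first part of Lemma A.6. The cells inside $I_j$ contribute at most $C\Phi(T_j)$ in expectation, by the second part. Hence $\lambda\varepsilon^2\le C\sum_j\Phi(T_j)$.

Since $\Phi$ is concave and the $T_j$ have average $w_\lambda$, we obtain $w_\lambda\varepsilon^2\le C\Phi(w_\lambda)$. So either $w_\lambda\le C\varepsilon^{-2}$, or both $w_\lambda\le C\varepsilon^{-8}\ell^{-6}$ and $w_\lambda\le C\varepsilon^{-4}\ell^{-1}$.

(ii) Divide $[0,\lambda]$ into $\lfloor k/4\rfloor$ equal cells, whose length lies between $4\ell$ and $8\ell$. Let $\psi_m$ be one full period of the sine function on cell $m$, and zero elsewhere. Put $g=2\varepsilon\sum_m\sigma_m\psi_m$, with independent fair signs $\sigma_m$. The bounds on $|h|$ and on its Lipschitz constant hold for all signs.

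Averaging over a window inside a cell multiplies the sine by at least $0.9$. The centers of such windows cover the middle three quarters of the cell. Hence $\|\bar h_k\|^2\ge0.81\cdot\frac38\cdot4\varepsilon^2\ge\varepsilon^2$.

Fix an interval $I$ of length at most $T$, and restrict each $\psi_m$ to $I$. For $u\in I$ we claim that
$$\sum_{j\ge1}\sum_m\big(\mathbb E\psi_m(u+\Gamma_j)\big)^2\le C\ell^2.\tag{A.10}$$
For each $j$ the inner sum is at most 1, which handles $j\le\ell^2$. The cell cut by the right endpoint of $I$ contributes at most its length, summed over all $j$. The cut at the left endpoint has no effect, since $u+\Gamma_j>u$.

For the other cells and $j\ge2$, the zero mean of $\psi_m$ and the Poincaré inequality bound the inner sum by
$$C\ell^3\|\gamma_j'\|^2=C\ell^3\int\frac{\omega^2}{(1+\omega^2)^{j}}\frac{d\omega}{2\pi}\le C\ell^3j^{-3/2}.$$
Summing over $j>\ell^2$ proves (A.10).

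Now average $\kappa_\lambda(I)$ over the signs. By orthogonality there are three contributions.

- The one-point terms give at most $C\varepsilon^2\ell^2$, by (A.10).
- Pairs within one cell give at most $C\varepsilon^4\sum_{i<j}\mathbb P(\Gamma_i\le T,\ \Gamma_j-\Gamma_i\le8\ell)\le C\varepsilon^4\ell T$.
- For pairs in different cells, condition on the earlier point $u_i$, and use (A.10) with Minkowski's inequality. Since $\gamma_i\le C/\sqrt i$, these terms give at most
$$C\varepsilon^4\ell^2\sum_{i,m}\mathbb P(u_i\in\text{cell }m)^2\le C\varepsilon^4\ell^3\sum_i\frac{\mathbb P(\Gamma_i\le T)}{\sqrt i}\le C\varepsilon^4\ell^3\sqrt T .$$

The variable $\kappa=\kappa_\lambda(I)$ is a nonnegative polynomial of degree four in the signs. Hypercontractivity gives $\|\kappa\|_p\le Cp^2\,\mathbb E\kappa$ for $p\ge2$ (O'Donnell, 2014, Chapter 9). Take $p=C\log\lambda$, and apply a union bound over intervals whose endpoints lie on a grid of $C\lambda^3$ points. Lemma A.1(ii) extends the result to all intervals. We obtain signs such that every interval of length at most $T$ satisfies
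$$\kappa_\lambda(I)\le\tfrac12+C(\log\lambda)^2\big(\varepsilon^2\ell^2+\varepsilon^4\ell T+\varepsilon^4\ell^3\sqrt T\big).$$

Suppose $\varepsilon^2\ell^2\le c/\log^2\lambda$, and take $T=c\min(\varepsilon^{-8}\ell^{-6},\varepsilon^{-4}\ell^{-1})/\log^4\lambda$. Then no interval of length at most $T$ is visible. So $N_\lambda\le\lambda/T$ and $w_\lambda\ge\min(\lambda,T)/2$.

If instead $\varepsilon^2\ell^2>c/\log^2\lambda$, then $W\le C\varepsilon^{-2}\log^6\lambda$. In both cases Lemma A.1(i) also gives $w_\lambda\ge c\min(\lambda,\varepsilon^{-2})$, which completes the proof. ∎

**Proof of Corollary 6.** Suppose $\varepsilon\asymp n^{-\beta}$, $k\asymp n^{\beta/s}$ and $\lambda=n^{1+o(1)}$. Then $W=n^{\eta+o(1)}$, where
$$\eta=\max\{2\beta,\ \min(8\beta+6\beta/s-6,\ 4\beta+\beta/s-1)\}.$$
We have $\eta<1$ if $\beta<\beta(s)$, and $\eta>1$ if $\beta>\beta(s)$. Also $\beta(s)<s$, so $k\le\lambda$ for large $n$ when $\beta$ is below or just above $\beta(s)$.

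(i) For $0\le u\le1-1/k$, both $h(u)$ and $h(u+1/k)$ are within $k^{-s}$ of $\bar h_k(u)$. Hence $\|h\|^2\le4\|\bar h_k\|^2+4k^{-2s}$. With $k=\lceil(4n^\beta)^{1/s}\rceil$, this gives $\|\bar h_k\|\ge n^{-\beta}/3$.

Take $\lambda=n/\log^2n$. Theorem 5(i) gives $w_\lambda=o(\lambda)$ uniformly over $\mathcal F_n$, so $N_\lambda\ge1$ for large $n$. Apply Theorem 3(ii) with a point mass prior and $M=\lfloor n_\tau/4\rfloor$, and Theorem 4(ii) with level $1/n$.

(ii) The classes grow with $\beta$, so we may assume $\beta(s)<\beta<s$. Take $\varepsilon=n^{-\beta}$, $k=\lfloor(4\varepsilon)^{-1/s}\rfloor$ and $\lambda=n\log^2n$. The contrast of Theorem 5(ii) has Hölder constant at most $4\varepsilon k^s\le1$ and satisfies $\|h\|\ge\|\bar h_k\|\ge\varepsilon$. It therefore belongs to $\mathcal F_n$, and it has $w_\lambda\ge c\lambda$. Apply Theorems 2(i) and 3(iii). ∎
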